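\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hP}{\hat{\mathbf{P}}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\hL}{\hat{\boldsymbol{\Lambda}}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\tr}{tr}

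\title{A Short Proof of Embedding Consistency for Weighted Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a random graph with independent, bounded edge weights whose means are inner products of fixed latent positions, we revisit the problem of showing that the adjacency spectral embedding recovers the position of every node. This is the consistency theorem of Marenco, Bermolen, Fiori, Larroca and Mateos for weighted Random Dot Product Graphs (RDPGs). Our idea is to align the embedding directly with the latent positions, without comparing eigenvectors. The error then satisfies one exact matrix equation. An inner product with this equation bounds the total error, and its $i$-th row bounds the error at node $i$. Beyond basic linear algebra, the proof uses only the inequalities of Weyl and Hoeffding. It needs no separation among the nonzero eigenvalues, it controls all nodes at once, and it gives a failure probability that decays faster than any power of the graph size.
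\end{abstract}

\begin{IEEEkeywords}
Adjacency spectral embedding, consistency, random dot product graphs, weighted graphs.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{atent} position estimation is the task of recovering, from one observed network, the nodal vectors that govern its edges. For Random Dot Product Graphs (RDPGs) the standard estimator is the adjacency spectral embedding (ASE); see e.g.,~\cite{survey}. In their work on online change-point detection, Marenco \emph{et al.}~\cite{marenco22} introduced a weighted model, the W-RDPG, in which each moment of an edge weight is an inner product of latent positions. Inference in that model is justified by~\cite[Theorem 1]{marenco22}, which asserts that the ASE is consistent at each node. Here we give a short and complete proof of that theorem.

\subsection{Relation to prior work on ASE consistency}\label{ssec:prior}

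The proof sketched in~\cite{marenco22} follows Sussman, Tang and Priebe~\cite{sussman14}. It applies the Davis--Kahan theorem to each eigenvector of the squared adjacency matrix, treats the eigenvalues separately, and arrives at a Frobenius-norm bound. The passage to individual nodes is left to~\cite{sussman14}, where it relies on the exchangeability of i.i.d.\ latent positions. For fixed positions a Frobenius bound gives the desired rate only on average over the nodes, so a row-wise argument is still required.

The closest such argument, and the shortest we know of, is due to Lyzinski \emph{et al.}~\cite{lyzinski14}, for unweighted graphs with distinct eigenvalues. It takes as inputs a matrix concentration inequality, an eigenvector perturbation bound, and two second-order lemmas from~\cite{athreya16} on eigenvalues and eigenvector overlaps. It then splits the error into three terms and estimates each of them. Cape, Tang and Priebe allow repeated eigenvalues by combining $\sin\Theta$ bounds with a four-term decomposition~\cite{cape19a}, or with a series solution of a Sylvester equation for the eigenvectors~\cite{cape19b}. A leave-one-out analysis is developed in~\cite{abbe20}. For weighted graphs with random latent positions, uniform consistency is established in~\cite{gallagher} and, building on it, in~\cite{marenco26}. These works reach settings we do not address, such as sparse graphs, unbounded weights and limit laws. They share the strategy of comparing the orthonormal eigenvectors of the observed and mean matrices. For the ASE, that comparison must then be reconciled with the square roots of two different sets of eigenvalues.

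Here instead we treat the scaled embedding as a single object. We borrow a device from nonconvex matrix factorization~\cite{tu16,ge17}: Procrustes alignment makes the cross-Gram matrix of two factors symmetric and positive semidefinite (PSD), and one pairs the gradient with the aligned error. Our probabilistic step is also borrowed. Hoeffding's inequality is applied to the projected noise as in~\cite{lyzinski14}, and to the entries of a squared matrix as in~\cite{sussman12,marenco22}; the idea of squaring goes back to~\cite{rohe11}.

\subsection{Paper outline and contributions}

Section~\ref{sec:prelim} sets up the problem. Our contribution is the argument of Section~\ref{ssec:det}, in which the single identity~\eqref{eq:key} delivers both the global and the node-wise error bounds. It replaces the Davis--Kahan theorem, the second-order lemmas and the separate treatment of eigenvalues. It only asks that the noise be a fixed fraction of the signal in spectral norm, so matrix concentration inequalities are not needed either. The consistency theorem follows in Section~\ref{ssec:thm}. The uniform rate $\sqrt{\log N/N}$ we obtain is of the kind familiar from the works above; what we offer is a simpler proof. Section~\ref{ssec:diag} examines a boundedness convention that is implicit in~\cite{marenco22}, and Section~\ref{sec:concl} concludes.

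\section{Preliminaries and Problem Statement}\label{sec:prelim}

For a matrix $\bC$ we write $\bC_{i\cdot}$ for its $i$-th row, $\|\bC\|$ for its spectral norm, $\|\bC\|_F$ for its Frobenius norm, and $\|\bC\|_{2\to\infty}=\max_i\|\bC_{i\cdot}\|_2$. If $\bC$ is symmetric, $\lambda_k(\bC)$ is its $k$-th largest eigenvalue.

We use two classical facts. Weyl's inequality~\cite{horn} states that $|\lambda_k(\bC)-\lambda_k(\bC')|\le\|\bC-\bC'\|$ for symmetric $\bC,\bC'$. Hoeffding's inequality~\cite{hoeffding} states that if $S$ is a sum of at most $N$ independent, zero-mean variables with values in $[-a,a]$, then
\begin{equation}\label{eq:hoeffding}
\Prob\big[|S|>at\sqrt{N}\,\big]\le 2e^{-t^2/2},\quad t>0.
\end{equation}

\subsection{Weighted random dot product graphs}

Let $\bX=[\bx_1,\ldots,\bx_N]^\top\in\R^{N\times d}$ be a deterministic matrix of latent positions and let $\bP=\bX\bX^\top$. We observe a random symmetric matrix $\bB\in\R^{N\times N}$ with zero diagonal. The dimension $d$ is known, and $d$ and the constants $M,\delta>0$ below do not depend on $N$.
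\begin{itemize}
\item[(A1)] The entries $\{B_{ij}\}_{i<j}$ are independent, lie in $[0,M]$, and have means $P_{ij}$.
\item[(A2)] $\lambda_d(\bP)>\delta N$.
\end{itemize}
As in the proof in~\cite[Appendix B]{marenco22}, the bound $M$ is understood to apply to all entries of $\bP$, so that also
\begin{equation}\label{eq:diag}
P_{ii}=\|\bx_i\|_2^2\le M,\quad i=1,\ldots,N.
\end{equation}
Section~\ref{ssec:diag} shows that this convention loses nothing. In the W-RDPG model, $\bB$ is the entry-wise $l$-th power of the weighted adjacency matrix, and $\bX$ collects the latent positions associated with the $l$-th moment.

\subsection{The adjacency spectral embedding and its alignment}

Let the diagonal matrix $\hL$ hold $\lambda_1(\bB),\ldots,\lambda_d(\bB)$, and let $\hV\in\R^{N\times d}$ hold corresponding orthonormal eigenvectors. The ASE of $\bB$ is $\hX=\hV\hL^{1/2}$. So that it is always defined, any negative entry of $\hL$ is replaced by zero.

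Latent positions are identifiable only up to an orthogonal transformation. To choose one, take a singular-value decomposition $\bX^\top\hX=\bU_1\bSig\bU_2^\top$ and set
\begin{equation}\label{eq:W}
\bW=\bU_2\bU_1^\top.
\end{equation}
The only property of this orthogonal matrix we need is that $\bX^\top\hX\bW=\bU_1\bSig\bU_1^\top$ is symmetric and PSD.

\subsection{Problem statement}

The assertion of~\cite[Theorem 1]{marenco22} is that almost surely there is an orthogonal $\bW$ such that, for every node $i\le N$ and every $\gamma<1$,
\begin{equation}\label{eq:goal}
\Prob\big[\|(\hX\bW-\bX)_{i\cdot}\|_2^2>N^{-\gamma}\big]=o\big(N^{\gamma-1}\log N\big).
\end{equation}
It is further assumed there that the nonzero eigenvalues of $\bP$ are more than $\delta N$ apart. We will prove~\eqref{eq:goal} without this assumption, uniformly in $i$, for the matrix $\bW$ in~\eqref{eq:W}, which exists for every realization of $\bB$.

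\section{Consistency of the Embedding}\label{sec:main}

\subsection{A deterministic error bound}\label{ssec:det}

Let $\bE=\bB-\bP$. The following proposition reduces the embedding error to $\bE\bX$, which is linear in the edge weights.

\begin{proposition}\label{prop:det}
Suppose the symmetric matrices $\bB$ and $\bP=\bX\bX^\top$ have entries in $[0,M]$, that $\lambda:=\lambda_d(\bP)>0$, and that $\|\bE\|\le\lambda/4$. Then
\begin{equation*}
\|\hX\bW-\bX\|_{2\to\infty}\le\frac{18MN}{\lambda^2}\,\|\bE\bX\|_{2\to\infty}.
\end{equation*}
\end{proposition}

\begin{IEEEproof}
By Weyl's inequality, $\lambda_d(\bB)\ge3\lambda/4>0$. Put
\begin{equation*}
\bY=\hX\bW,\quad \bD=\bY-\bX,\quad \bG=\bX^\top\bY=\bY^\top\bX,
\end{equation*}
and $\hP=\bY\bY^\top=\bB\hV\hV^\top$. Since $\hV\hV^\top\bY=\bY$, we have
\begin{equation*}
\bD\bG=\bY\bG-\bP\bY\quad\text{and}\quad\hP\bD=\bB\bY-\bY\bG.
\end{equation*}
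The right-hand sides add up to $\bE\bY=\bE\bX+\bE\bD$. Hence
\begin{equation}\label{eq:key}
\boxed{\;\bD\bG+(\hP-\bE)\bD=\bE\bX.\;}
\end{equation}

For a unit vector $\bu\in\R^d$, the vector $\by=\bY\bu$ lies in the column span of $\hV$, and $\|\by\|_2^2=\|\hL^{1/2}\bW\bu\|_2^2\ge3\lambda/4$. Thus
\begin{equation*}
\|\bG\bu\|_2^2=\by^\top(\bB-\bE)\by\ge\Big(\frac{3\lambda}{4}-\frac{\lambda}{4}\Big)\|\by\|_2^2\ge\frac{\lambda^2}{4}.
\end{equation*}
As $\bG$ is PSD, all its eigenvalues are at least $\lambda/2$.

Take the trace inner product of~\eqref{eq:key} with $\bD$. Because $\hP$ is PSD and $\|\bE\|\le\lambda/4$, we get
\begin{equation*}
\Big(\frac{\lambda}{2}-\frac{\lambda}{4}\Big)\|\bD\|_F^2\le\tr(\bD^\top\bE\bX)\le\|\bD\|_F\|\bE\bX\|_F.
\end{equation*}
Writing $\rho=\|\bE\bX\|_{2\to\infty}$, it follows that $\|\bD\|_F\le4\sqrt{N}\rho/\lambda$.

Now take row $i$ of~\eqref{eq:key}. The rows of $\bB$ and $\bE$ have norm at most $M\sqrt N$. So do those of $\hP=\bB\hV\hV^\top$, which are orthogonal projections of the rows of $\bB$. Therefore
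\begin{align*}
\frac{\lambda}{2}\|\bD_{i\cdot}\|_2\le\|\bD_{i\cdot}\bG\|_2&\le\rho+2M\sqrt{N}\,\|\bD\|_F\\
&\le\Big(1+\frac{8MN}{\lambda}\Big)\rho\le\frac{9MN}{\lambda}\,\rho,
\end{align*}
where the last step uses $\lambda\le\tr(\bP)\le MN$.
\end{IEEEproof}

\begin{remark}[Ordering of the eigenvalues]\normalfont
When $\|\bE\|\le\lambda/4$, Weyl's inequality also gives $|\lambda_k(\bB)|\le\lambda/4$ for $k>d$. Proposition~\ref{prop:det} and Theorem~\ref{thm:main} below are thus unchanged if the ASE retains the $d$ eigenvalues of largest magnitude.
\end{remark}

\subsection{The consistency theorem}\label{ssec:thm}

It remains to control $\bE\bX$ and $\|\bE\|^2=\|\bE^2\|$. Up to at most two summands, each entry of $\bE\bX$ and each off-diagonal entry of $\bE^2$ is a sum to which~\eqref{eq:hoeffding} applies. One union bound, written out in Appendix~\ref{app:thm}, gives the result.

\begin{theorem}\label{thm:main}
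Assume (A1), (A2) and~\eqref{eq:diag}. Let $\bW$ be given by~\eqref{eq:W} and let $C=36M^{5/2}\sqrt{d}/\delta^2$. Then, for $2\le t\le\delta^2\sqrt{N}/(48M^2)$,
\begin{equation}\label{eq:tail}
\Prob\Big[\|\hX\bW-\bX\|_{2\to\infty}>\frac{Ct}{\sqrt N}\Big]\le4N^2e^{-t^2/2}.
\end{equation}
Consequently, for all $\gamma<1$ and all $K>0$,
\begin{equation}\label{eq:strong}
\Prob\Big[\max_{i\le N}\|(\hX\bW-\bX)_{i\cdot}\|_2^2>N^{-\gamma}\Big]=o(N^{-K}).
\end{equation}
In particular,~\eqref{eq:goal} holds uniformly in $i$.
\end{theorem}

The choice $t=\sqrt{8\log N}$ makes the right-hand side of~\eqref{eq:tail} summable in $N$. By the Borel--Cantelli lemma, almost surely every node is then estimated to within $C\sqrt{8\log N/N}$ for all sufficiently large $N$.

\subsection{On the diagonal of the mean matrix}\label{ssec:diag}

The statement of~\cite[Theorem 1]{marenco22} does not list~\eqref{eq:diag}, although its proof uses it. To see that no valid case is left out, assume only (A1) and (A2). In Appendix~\ref{app:diag} we show that each node satisfies
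\begin{equation}\label{eq:dichotomy}
P_{ii}\le 2M^2/\delta\quad\text{or}\quad P_{ii}>\delta N/2,
\end{equation}
and that in the second case
\begin{equation}\label{eq:lower}
\|(\hX\bW-\bX)_{i\cdot}\|_2\ge\sqrt{\delta N/2}-\sqrt{M}\,N^{1/4}
\end{equation}
for every realization of $\bB$ and every orthogonal $\bW$.

If the latent positions form one fixed sequence $\bx_1,\bx_2,\ldots$, then letting $N\to\infty$ in~\eqref{eq:dichotomy} gives $P_{ii}\le2M^2/\delta$ for every $i$. So~\eqref{eq:diag} is automatic once $M$ is replaced by $\max\{M,2M^2/\delta\}$.

If the positions may change with $N$, there are two possibilities. Either the second case of~\eqref{eq:dichotomy} occurs for only finitely many $N$, and Theorem~\ref{thm:main} applies after the same replacement. Or it occurs infinitely often, and then~\eqref{eq:lower} shows that for infinitely many $N$ the probability in~\eqref{eq:goal} with $\gamma=0$ equals one at some node. Theorem~\ref{thm:main} therefore covers every instance of (A1) and (A2) in which the ASE is consistent at all nodes. The next example shows that the degenerate case can occur.

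\begin{example}\normalfont
Let $\bx_1=(0,\sqrt{N}/2)^\top$ and $\bx_i=(1/\sqrt2,0)^\top$ for $i\ge2$, with Bernoulli weights. The nonzero eigenvalues of $\bP$ are $(N-1)/2$ and $N/4$, so (A2) and the separation assumption of~\cite{marenco22} hold with $\delta=1/5$ for $N>10$. Yet node $1$ is isolated, the graph carries no information about $\|\bx_1\|_2$, and~\eqref{eq:lower} applies with $i=1$.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

We proved node-wise consistency of the ASE for weighted RDPGs from one matrix identity and one union bound. Working with the aligned embedding removes the need for eigenvector perturbation theory, and with it the assumption of distinct eigenvalues. The argument uses that $\bP$ is PSD, and our estimates are tailored to the dense regime (A2). It would be of interest to find an equally short treatment of directed graphs, of indefinite mean matrices, and of sparse graphs.

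\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

By (A1) and~\eqref{eq:diag}, the entries of $\bE$ and $\bX$ are at most $M$ and $\sqrt M$ in magnitude, respectively. Consider the sums
\begin{align*}
(\bE\bX)_{is}&=\textstyle\sum_{k}E_{ik}X_{ks},&&i\le N,\ s\le d,\\
(\bE^2)_{ij}&=\textstyle\sum_{k}E_{ik}E_{kj},&&i\ne j,
\end{align*}
of which there are at most $2N^2$. Their terms are bounded in magnitude by $a=M^{3/2}$ and $a=M^2$, respectively. Set aside the term $k=i$ in the first sum and the terms $k\in\{i,j\}$ in the second. These contribute at most $2a\le at\sqrt N$. The remaining terms of each sum have zero mean and are independent. For the second sum this holds because the edges $\{i,k\}$ and $\{j,k\}$, $k\notin\{i,j\}$, are all distinct.

By~\eqref{eq:hoeffding}, outside an event of probability at most $4N^2e^{-t^2/2}$, each of the full sums is at most $2at\sqrt N$ in magnitude. In that case
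\begin{equation*}
\|\bE\bX\|_{2\to\infty}\le2M^{3/2}t\sqrt{dN}.
\end{equation*}
Moreover $(\bE^2)_{ii}\le M^2N$, and no eigenvalue of $\bE^2$ exceeds its largest absolute row sum. So
\begin{equation*}
\|\bE\|^2\le M^2N+2M^2tN^{3/2}\le3M^2tN^{3/2}\le(\delta N/4)^2,
\end{equation*}
by the upper bound on $t$. In view of (A2), Proposition~\ref{prop:det} applies and yields
\begin{equation*}
\|\hX\bW-\bX\|_{2\to\infty}\le\frac{18M}{\delta^2N}\cdot2M^{3/2}t\sqrt{dN}=\frac{Ct}{\sqrt N}.
\end{equation*}
This proves~\eqref{eq:tail}.

For $0<\gamma<1$, the value $t=N^{(1-\gamma)/2}/C$ is admissible for large $N$. The probability in~\eqref{eq:strong} is then at most $4N^2\exp(-N^{1-\gamma}/(2C^2))=o(N^{-K})$. For $\gamma\le0$ the event in~\eqref{eq:strong} is contained in the one for $\gamma=1/2$. Finally, $K=1-\gamma$ gives~\eqref{eq:goal}.\hfill$\blacksquare$

\section{Proof of the Bounds in Section~\ref{ssec:diag}}\label{app:diag}

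By (A2), every eigenvalue of $\bP$ is zero or exceeds $\delta N$, so $\bP^2-\delta N\bP$ is PSD. By (A1), $P_{ij}\in[0,M]$ for $i\ne j$. Hence
\begin{equation*}
\delta NP_{ii}\le(\bP^2)_{ii}\le P_{ii}^2+NM^2.
\end{equation*}
If $P_{ii}\le\delta N/2$, this gives $\delta NP_{ii}/2\le NM^2$, which proves~\eqref{eq:dichotomy}.

Next, $\hP=\hX\hX^\top$ is the product of $\bB$ with the orthogonal projector onto the retained eigenvectors that have a positive eigenvalue. Thus for any orthogonal $\bW$,
\begin{equation*}
\|(\hX\bW)_{i\cdot}\|_2^2=\hat P_{ii}\le\|\hP_{i\cdot}\|_2\le\|\bB_{i\cdot}\|_2\le M\sqrt N.
\end{equation*}
When $\|\bx_i\|_2^2=P_{ii}>\delta N/2$, the triangle inequality gives~\eqref{eq:lower}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{survey}
A.~Athreya \emph{et al.}, ``Statistical inference on random dot product graphs: A survey,'' \emph{J. Mach. Learn. Res.}, vol.~18, pp.~1--92, 2018.

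\bibitem{marenco22}
B.~Marenco, P.~Bermolen, M.~Fiori, F.~Larroca, and G.~Mateos, ``Online change point detection for weighted and directed random dot product graphs,'' arXiv:2201.11222, 2022.

\bibitem{sussman14}
D.~L. Sussman, M.~Tang, and C.~E. Priebe, ``Consistent latent position estimation and vertex classification for random dot product graphs,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~36, 2014; arXiv:1207.6745.

\bibitem{lyzinski14}
V.~Lyzinski, D.~L. Sussman, M.~Tang, A.~Athreya, and C.~E. Priebe, ``Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding,'' \emph{Electron. J. Stat.}, vol.~8, 2014; arXiv:1310.0532.

\bibitem{athreya16}
A.~Athreya, V.~Lyzinski, D.~J. Marchette, C.~E. Priebe, D.~L. Sussman, and M.~Tang, ``A central limit theorem for scaled eigenvectors of random dot product graphs,'' arXiv:1305.7388, 2013.

\bibitem{cape19a}
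J.~Cape, M.~Tang, and C.~E. Priebe, ``The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics,'' \emph{Ann. Statist.}, vol.~47, no.~5, pp.~2405--2439, 2019.

\bibitem{cape19b}
J.~Cape, M.~Tang, and C.~E. Priebe, ``Signal-plus-noise matrix models: Eigenvector deviations and fluctuations,'' \emph{Biometrika}, vol.~106, 2019; arXiv:1802.00381.

\bibitem{abbe20}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong, ``Entrywise eigenvector analysis of random matrices with low expected rank,'' \emph{Ann. Statist.}, vol.~48, no.~3, pp.~1452--1474, 2020.

\bibitem{gallagher}
I.~Gallagher, A.~Jones, A.~Bertiger, C.~E. Priebe, and P.~Rubin-Delanchy, ``Spectral embedding of weighted graphs,'' arXiv:1910.05534.

\bibitem{marenco26}
B.~Marenco, P.~Bermolen, M.~Fiori, F.~Larroca, and G.~Mateos, ``Weighted random dot product graphs,'' \emph{Electron. J. Stat.}, vol.~20, no.~1, pp.~2456--2499, 2026.

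\bibitem{tu16}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2016.

\bibitem{ge17}
R.~Ge, C.~Jin, and Y.~Zheng, ``No spurious local minima in nonconvex low rank problems: A unified geometric analysis,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2017.

\bibitem{sussman12}
D.~L. Sussman, M.~Tang, D.~E. Fishkind, and C.~E. Priebe, ``A consistent adjacency spectral embedding for stochastic blockmodel graphs,'' \emph{J. Amer. Statist. Assoc.}, vol.~107, 2012; arXiv:1108.2228.

\bibitem{rohe11}
K.~Rohe, S.~Chatterjee, and B.~Yu, ``Spectral clustering and the high-dimensional stochastic blockmodel,'' \emph{Ann. Statist.}, vol.~39, no.~4, pp.~1878--1915, 2011.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge Univ. Press, 2013, Sec.~4.3.

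\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
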